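# Tight lower bounds for the ordered cluster traveling salesman tour and path problems with many vehicles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ordered cluster traveling salesman problem for a fleet whose size is part of the input. Points of a metric space are divided into $K$ numbered clusters. Every point must be visited by some vehicle, every vehicle must take its points in cluster order, and the total distance is to be minimized. For one vehicle, Anily, Bramel and Hertz obtained the guarantee $5/3$ for both tours and paths. We show that neither guarantee extends to a fleet unless P = NP. If each vehicle has its own origin and destination, approximation within $3-\varepsilon$ is NP-hard. If each vehicle returns to its own depot, approximation within $2-\varepsilon$ is NP-hard. Both statements hold for a constant $K$ depending on $\varepsilon$. A polynomial-time heuristic attains the factors 3 and 2, so both bounds are exact.

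## 1. Introduction

In the ordered cluster traveling salesman problem (OCTSP), customers are divided into numbered clusters, such as priority classes. One vehicle must serve them cluster by cluster on a shortest closed tour from a depot. In the path version (OCTSPP), the route may end elsewhere. Anily, Bramel and Hertz [3] gave a $5/3$-approximation algorithm for both versions. It improved on the factor 2 that Gendreau et al. had obtained by doubling spanning trees (see [3, Section 2]). We ask how much of this improvement survives when the work is shared among many vehicles.

An instance consists of disjoint clusters $C_1,\dots,C_K$, with $n$ nodes in all, and $k$ vehicles. Vehicle $i$ has two further nodes, its origin $o_i$ and its destination $o_i'$. Distances are symmetric and obey the triangle inequality. As in [3], distinct nodes may share a location. A *route* for vehicle $i$ is a path from $o_i$ to $o_i'$ whose inner nodes, if any, are cluster nodes in nondecreasing order of cluster number. The *multi-vehicle OCTSPP* (MOCTSPP) asks for $k$ routes of minimum total length that visit every cluster node exactly once. The *multi-vehicle OCTSP* (MOCTSP) is the case in which $o_i$ and $o_i'$ share a location for every $i$. Waiting is free, so the routes can always be timed to finish each cluster before the next is begun.

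Two special cases are well studied. For $K=1$ we obtain the multiple-depot TSP and the multi-path TSP. These can be approximated within $1+1/\sqrt2$ [18] and $1.8833$ [1], respectively, which improves on the factors 2 and 3 given by doubling a forest (see also [6]). When all clusters are singletons, we obtain the offline $k$-server problem with a prescribed final position for each server. Without final positions, that problem is solvable in polynomial time [8]. With them, it is a relative of multiple-depot vehicle scheduling, which is NP-hard [5]. A scheduling instance, however, may forbid particular transitions between jobs. Here every transition that respects the order is available at its metric cost.

For one vehicle, or any fixed number, the best possible guarantee is essentially that of the ordinary TSP. This follows from [16,17] by dynamic programming (Remark 4 below). A lower bound for a fixed fleet would therefore be a lower bound for the TSP itself. For arbitrary fleets, the only inapproximability bounds we have found in the literature are inherited from the TSP and are close to 1 (see, e.g., [14]).

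In this paper, we determine both approximation thresholds when $k$ is part of the input, assuming P ≠ NP. The threshold is 2 for the MOCTSP and 3 for the MOCTSPP. Thus tours and paths, which have the same guarantee in [3], separate for a fleet. Moreover, a sufficiently large constant number of clusters eliminates all the gains over doubling that are possible for $K=1$.

We reduce from the layered label cover problem of Dinur et al. [10], in the form used by Brandts et al. [7]. Three other ingredients have precedents. Large girth is used to exclude unintended routes in undirected graphs in [2]. Hard constraint systems of large girth are constructed in [9,15]. Repeating requests to force a configuration is a standard device for server problems. Our contribution is the routing construction that combines these ideas, and its analysis.

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$ and use $\oplus$ for symmetric difference. OPT is the length of an optimal solution. In a multigraph, two parallel edges count as a cycle of length 2.

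We use the following consequence of the PCP theorem [4] and the parallel repetition theorem [19], with bounded degrees as in [11]. For every $\eta>0$ there are a finite alphabet $\Sigma$ and a degree bound for which the following *label cover* problem is NP-hard. We are given a bipartite graph $(U,V,E)$ obeying the degree bound, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $f:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(f(u))=f(v)$. We must decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\eta$ of them.

A *chain system* has $m$ disjoint layers of variables and a nonempty family of *chains*. A chain $c$ consists of one variable $y_j(c)$ from each layer $j$, and maps $\pi^c_j:[q]\to[q]$ for $j<m$. For $j<j'$, put $\pi^c_{j,j'}=\pi^c_{j'-1}\circ\dots\circ\pi^c_j$. A labeling $f$ of the variables by $[q]$ *agrees on $c$ at $(j,j')$* if
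$$\pi^c_{j,j'}\big(f(y_j(c))\big)=f(y_{j'}(c)).$$
The next lemma is essentially [7, Theorem 4.1]. We include the proof because we need bounded degrees.

**Lemma 2.1.** *For all $m\ge2$ and $\eta>0$ there are constants $q,d$ such that it is NP-hard to distinguish the following cases, for chain systems in which each variable lies in between 1 and $d$ chains.*

- *Yes: some labeling agrees on every chain at every pair $(j,j')$.*
- *No: for every labeling and every $j<j'$, agreement at $(j,j')$ holds on at most a fraction $\eta$ of the chains.*

**Proof.** Given a label cover instance, create one chain for every $(e_1,\dots,e_{m-1})\in E^{m-1}$, where $e_i=(u_i,v_i)$. Its variable in layer $j$ is $(v_1,\dots,v_{j-1},u_j,\dots,u_{m-1})$. The labels are the elements of $\Sigma^{m-1}$. The map $\pi^c_j$ applies $\pi_{e_j}$ to coordinate $j$ and fixes the other coordinates. Degrees remain bounded, and a labeling satisfying all edges gives the Yes case coordinatewise.

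Now fix $f$, a pair $j<j'$, and all edges of the chain except $e_j$. Then $y_j$ depends only on $u_j$, and $y_{j'}$ only on $v_j$. The $j$th coordinates of $f(y_j)$ and $f(y_{j'})$ therefore define a labeling of the label cover instance. It satisfies $e_j$ whenever $f$ agrees at $(j,j')$. Averaging over the fixed edges gives the No case. □

Our second tool is a finite object that will be used to remove short cycles from a chain system.

**Lemma 2.2.** *Let $\Omega$ be a finite set, let $0<\gamma<1$, and let $\kappa$, $g$ and $\Delta\ge4/\gamma^2$ be positive integers. There are an integer $N$ and lists $H_1,\dots,H_\kappa$, each of $\Delta N$ vectors in $[N]^\Omega$, with these properties.*

*(a) In each coordinate of each list, every value occurs exactly $\Delta$ times.*

*(b) For distinct $\sigma,\sigma'\in\Omega$ and all $A,A'\subseteq[N]$, the fraction of vectors $h$ in any one list with $h_\sigma\in A$ and $h_{\sigma'}\in A'$ is at most $|A||A'|/N^2+\gamma$.*

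*(c) The bipartite multigraph that joins each entry $h$ of each list to the value $h_\sigma$, for every $\sigma\in\Omega$, has no cycle of length at most $2g$.*

**Proof.** Index the entries of $H_i$ by $(t,z)\in[\Delta]\times[N]$. Give entry $(t,z)$ the $\sigma$-coordinate $\varphi_{i,t,\sigma}(z)$, where the $\varphi_{i,t,\sigma}$ are independent uniformly random permutations of $[N]$. Any choice of permutations satisfies (a).

The number of vectors counted in (b) is a sum of $\Delta$ independent hypergeometric variables, each with at most $N$ draws and mean $|A||A'|/N$. Hoeffding's moment generating function bound also holds for sampling without replacement [13]. Hence the sum exceeds its mean by $\gamma\Delta N/2$ with probability at most $e^{-\gamma^2\Delta N/2}\le e^{-2N}$. There are at most $\kappa|\Omega|^24^N$ such events. So (b) holds even with $\gamma/2$ in place of $\gamma$, with probability tending to 1 as $N\to\infty$.

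Call a cycle short if it has length $\ell\le2g$. There are at most $((\kappa\Delta+1)N|\Omega|)^\ell$ candidates of length $\ell$. Each prescribes $\ell$ permutation values, and so occurs with probability at most $(N-2g)^{-\ell}$. The expected number of short cycles is thus at most a constant $M$ independent of $N$. For large $N$, fix an outcome that has at most $2M$ short cycles and satisfies (b) with $\gamma/2$.

Let $e$ be an edge of a short cycle, given by the value $\varphi(z)$ of one of the permutations. Degrees are bounded independently of $N$. We can therefore find an edge $e'$, given by another value $\varphi(z')$ of the same permutation, that lies on no short cycle and has distance more than $2g$ from $e$. Exchange $\varphi(z)$ and $\varphi(z')$. A short cycle using a new edge would contain either an old path from $e$ to $e'$, or an old path between the ends of $e'$ that avoids $e'$. Both are excluded, so the number of short cycles decreases. After at most $2M$ exchanges, (c) holds. At most $4M$ vectors have changed, so (b) holds if $N$ is large. □

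## 3. The construction

We first explain the idea. A vehicle stands on almost every vertex of a graph. The clusters repeatedly demand that some vertices be vacated and others filled. Each demand can be met by choosing a path and advancing every vehicle on it by one edge. In the Yes case, the paths can be chosen so that these compulsory moves bring every vehicle nearly to its destination. In the No case, the moves must essentially be undone, which doubles the cost. In the path version, the vehicles must also travel to their destinations separately, which triples it.

Fix an integer $m\ge7$. Let $\eta=1/(9m^9)$, and take $q,d$ from Lemma 2.1. Define, in this order,
$$\Omega=[m]\times[q],\qquad \kappa=md,\qquad \gamma=\frac1{m^3q^2},\qquad \Delta=\frac4{\gamma^2},$$
$$D=3m^3,\qquad P=(q\Delta d)^{2D+1},\qquad g=PD,\qquad R=12Pm^3.$$
Note that $D\le\Delta$ and $\Delta d\le P$. Take $N$ and $H_1,\dots,H_\kappa$ from Lemma 2.2. All of these depend on $m$ alone. The following steps turn a chain system into a routing instance in deterministic polynomial time.

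**The reduction**

*Step 1 (selectors and tests).* Greedily color the chains with $\kappa$ colors so that chains sharing a variable get different colors. Create a *selector* $x=(y,z)$ for each variable $y$ and each $z\in[N]$. Create a *test* $r=(c,h)$ for each chain $c$ and each entry $h$ of $H_i$, where $i$ is the color of $c$. Let $T$ be the number of tests.

Test $r=(c,h)$ has a *slot* $(r,j,b)$ for every $(j,b)\in\Omega$. This slot has label $b$ and is attached to the selector $(y_j(c),h_{(j,b)})$. Let $I$ be the bipartite multigraph on selectors and tests whose edges are the slots.

The graph $I$ has no cycle of length at most $2g$. Indeed, $(y,z)\mapsto z$ and $(c,h)\mapsto h$ map it to the multigraph of Lemma 2.2(c). Distinct edges at a node have distinct images, because a variable and a color determine at most one chain. The image of a cycle is therefore a closed walk without backtracking, and so contains a cycle. In particular, the slots of a test are attached to distinct selectors.

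*Step 2 (phases).* Give each test a *phase* in $[P]$, so that distinct tests within distance $2D$ in $I$ get different phases. This can be done greedily, since $I$ has maximum degree at most $q\Delta d$.

*Step 3 (the graph $G$).* The graph has *long* edges of length $m$ and *short* edges of length 1.

For each selector $x$, create vertices $s_x,t_x$ and join them by $q$ internally disjoint paths, called *tracks*. Track $b$ has one long edge $e(r,j,b)$ for each slot $(r,j,b)$ of label $b$ attached to $x$. These edges are arranged from $s_x$ to $t_x$ in increasing order of the phases of their tests, which are distinct. The end of a long edge that comes first in this direction is its *tail*, and the other is its *head*. By Lemma 2.2(a), each track of $(y,z)$ has exactly $\Delta d_y$ edges, where $d_y$ is the number of chains containing $y$.

For each test $r=(c,h)$, create vertices $u_r,v_r$. For every $b\in[q]$, add short edges joining

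- $u_r$ to the tail of $e(r,1,b)$;
- the head of $e(r,j,b)$ to the tail of $e(r,j+1,\pi^c_j(b))$, for each $j<m$;
- the head of $e(r,m,b)$ to $v_r$.

Let $G_r$ be the subgraph formed by these short edges and the long edges $e(r,j,b)$, and let $E_r$ be its edge set. The sets $E_r$ partition the edges of $G$. We say that $e(r,j,b)$ lies in *layer* $j$.

In the *tour instance*, identify $s_x$ with $t_x$ for every $x$. In the *path instance*, keep them distinct. This is the only difference between the two instances.

*Step 4 (clusters and vehicles).* Let $Z_0$ contain all vertices of $G$ except the $v_r$. For $i\in[P]$, obtain $Z_i$ from $Z_{i-1}$ by replacing $u_r$ with $v_r$ for every test $r$ of phase $i$. The clusters are $R$ copies of $Z_0$, then $R$ copies of $Z_1$, and so on up to $Z_P$. A copy consists of one new node at each vertex of the set. Thus $K=(P+1)R$.

One vehicle starts at each vertex of $Z_0$. The vehicle starting at $s_x$ is the *carrier* of $x$, and its destination is $t_x$. Every other vehicle must return to its starting vertex. Distances are shortest-path distances in $G$, truncated at $4Tm^2$.

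We will use the following *projection* from $G$ to $I$. Send all vertices on the tracks of $x$ to $x$, and send $u_r,v_r$ to $r$. A long edge becomes a walk of length zero. A short edge of $G_r$ becomes a walk through $r$ with one or two edges: it uses the slot $(r,j,b)$ exactly when it meets an end of $e(r,j,b)$. The vertices of $G_r$ project to within distance 1 of $r$. Step 2 therefore gives:

**Property 3.1.** *If $r\ne r'$ have the same phase, then $G_r$ and $G_{r'}$ are at distance at least $D$ in $G$.*

## 4. Analysis of the construction

The five lemmata of this section apply to both instances. We then deduce the bound for tours.

**Lemma 4.1.** *In the Yes case, $\mathrm{OPT}\le T(m^2+2m+2)$.*

**Proof.** Let $f$ agree everywhere. For a test $r=(c,h)$, the edges $e(r,j,f(y_j(c)))$, $j\in[m]$, together with $m+1$ short edges form a path $Q_r$ from $u_r$ to $v_r$. Paths of the same phase are vertex-disjoint by Property 3.1.

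Suppose the vehicles occupy $Z_{i-1}$, one per vertex. They serve all copies of $Z_{i-1}$ without moving. Then, for each test $r$ of phase $i$, every vehicle on $Q_r$ advances by one edge. The vehicles now occupy $Z_i$. Over all phases, these moves cost $T(m^2+m+1)$.

Consider a selector $x=(y,z)$, and let $e_1,e_2,\dots$ be the edges of its track $f(y)$, in order. Each of them lies on the path $Q_r$ of its own test, and no other path $Q_r$ meets a vertex of $x$. Their phases increase along the track. By induction, the carrier stands at the tail of $e_\ell$ when the phase of $e_\ell$ arrives, and then crosses it. Hence every carrier finishes at its destination, and only carriers cross long edges. The other vehicles retrace their moves at a total cost of at most $T(m+1)$. Shortcutting the walks gives feasible routes. □

For the No case we need to understand walks with few edges. Let $X$ be a set of edges of $G$, and let $S$ be a union of tracks, regarded as a set of edges. We say that $S$ *balances* $X$ if, for every test $r$, the set $(X\oplus S)\cap E_r$ has even degree at all vertices other than $u_r$ and $v_r$. If $S$ balances $X$ and $S'$ balances $X'$, then $S\oplus S'$ balances $X\oplus X'$. Also, if $S$ balances $X$, then
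$$|S|\le|X|. \tag{1}$$
To see this, take $e\in(S\setminus X)\cap E_r$. By parity, $X$ contains a short edge of $G_r$ at the tail of $e$. Each short edge of $G_r$ meets the tail of at most one long edge of $G_r$. So $S\setminus X$ injects into the short edges of $X$.

**Lemma 4.2.** *Consider a walk in $G$ with at most $g$ edges that is closed, or joins some $s_x$ to $t_x$, or joins some $u_r$ to $v_r$. The set $X$ of edges that it traverses an odd number of times is balanced by a union of tracks.*

**Proof.** The walk projects to a closed walk in $I$ with at most $2g$ edges. These edges contain no cycle, so each is traversed an even number of times. Consequently, for every long edge $e\in E_r$, the numbers of short edges of $X\cap E_r$ at the tail and at the head of $e$ have the same parity. Call this parity $p(e)$.

Define a set $S$ of long edges by requiring that $e\in X\oplus S$ exactly when $p(e)$ is odd. Then each $(X\oplus S)\cap E_r$ has even degree away from $u_r,v_r$. Summing over $r$, the set $X\oplus S$ has even degree at every inner vertex of a track. So does $X$, and hence so does $S$. Therefore $S$ contains all or none of the edges of each track. □

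From now on, fix a solution of length at most $3Tm^2$. It uses no truncated distance, so each route expands into a walk of the same length in $G$. A *move* is one traversal of one edge by one vehicle. A vehicle is *light* if its walk has length at most $g$, and *heavy* otherwise. The number of heavy vehicles is at most
$$\frac{3Tm^2}{g}=\frac{T}{mP}. \tag{2}$$

An *$r$-join* is a subset of $E_r$ whose vertices of odd degree are exactly $u_r$ and $v_r$. The long edges in any one layer of $G_r$ form a cut of $G_r$ between $u_r$ and $v_r$. So an $r$-join contains a long edge from each of the $m$ layers.

**Lemma 4.3.** *For all but at most $4T/m$ tests $r$, there is an $r$-join $A_r$ each of whose edges is traversed by a light vehicle.*

**Proof.** For each cluster that a vehicle serves, cut its walk at the moment it serves its last node of that cluster. *Stage $t$* consists of the pieces that end with the service of $C_t$. A vehicle serving no node of $C_t$ stands still during stage $t$.

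Among the $R$ stages belonging to copies of $Z_i$, choose one with at most $3Tm^2/R$ moves. Call its beginning *checkpoint $i$*, and let $\mu_i(w)$ be the number of vehicles then at vertex $w$. A vertex of $Z_i$ that is empty at the checkpoint must be entered during the stage. Since there are exactly $|Z_i|$ vehicles,
$$\|\mu_i-\mathbf 1_{Z_i}\|_1\le 6Tm^2/R.$$

Fix $i\in[P]$. Let $U_i$ and $V_i$ be the sets of vertices $u_r$ and $v_r$ of the tests of phase $i$. The moves between checkpoints $i-1$ and $i$ form an integral flow with net outflow
$$\mu_{i-1}-\mu_i=\mathbf 1_{U_i}-\mathbf 1_{V_i}+\xi,\qquad \|\xi\|_1\le\frac{12Tm^2}{R}=\frac{T}{mP}.$$
Decompose these moves into cycles and into simple paths from vertices of positive net outflow to vertices of negative net outflow. The number of vertices of $U_i$ that start no path, plus the number of paths that end outside $V_i$, is at most $\|\xi\|_1$. So all but $T/(mP)$ tests $r$ of phase $i$ have a path from $u_r$ to $V_i$. Choose one such path for each of them. Different chosen paths use different moves, also across phases.

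We discard three kinds of tests.

1. Tests without a path. Over all phases, there are at most $T/m$.
2. Tests whose path has length at least $D$. There are at most $3Tm^2/D=T/m$.
3. Tests $r$, of phase $i$ say, such that a heavy vehicle meets $G_r$ between checkpoints $i-1$ and $i$. By Property 3.1, a vehicle whose walk has length $L$ accounts for at most $P+L/D$ of these. By (2), there are at most $2T/m$.

Let $r$ be a remaining test, and let $X$ be the edge set of its path. By Property 3.1, the path ends at $v_r$. It has fewer than $D\le g$ edges, so some union of tracks $S$ balances $X$ by Lemma 4.2. By (1), $|S|<D\le\Delta$. Every track has at least $\Delta$ edges, so $S$ is empty. Hence $A_r=X\cap E_r$ is an $r$-join. Since $r$ is not of the third kind, the moves forming $A_r$ were made by light vehicles. □

Two long edges $e(r,j,b)$ and $e(r,j',b')$ of a test $r=(c,h)$, with $j<j'$, are *aligned* if $\pi^c_{j,j'}(b)=b'$. The next lemma is the only place where the No case is used.

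**Lemma 4.4.** *In the No case, let $S$ be a union of tracks with $|S|\le3Tm^2$. Then at most $2T/m$ tests have two aligned edges in $S$.*

**Proof.** Let $\theta(y,b)$ be the fraction of $z\in[N]$ for which $S$ contains track $b$ of selector $(y,z)$. Put $\theta(y)=\sum_b\theta(y,b)$. By Lemma 2.2(a), the average of $\sum_j\theta(y_j(c))$ over the chains is $|S|/T\le3m^2$. Call a chain *sparse* if $\theta(y)\le3m^3$ for all its variables $y$. By Markov's inequality, at most a fraction $1/m$ of the chains are not sparse.

Label the variables independently at random, in such a way that each $y$ with $\theta(y)\le3m^3$ receives each label $b$ with probability at least $\theta(y,b)/(3m^3)$. Fix a sparse chain $c$ and $j<j'$. By Lemma 2.2(b), the fraction of the tests of $c$ that have aligned edges of $S$ in layers $j$ and $j'$ is at most
$$\sum_{b}\theta(y_j(c),b)\,\theta\big(y_{j'}(c),\pi^c_{j,j'}(b)\big)+q\gamma\ \le\ 9m^6\Pr[\text{agreement on }c\text{ at }(j,j')]+q\gamma.$$
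In the No case, the probability on the right averages at most $\eta$ over all chains. Every chain has the same number of tests. So the fraction of tests with two aligned edges in $S$ is at most
$$\frac1m+\binom m2\big(9m^6\eta+q\gamma\big)\le\frac2m.\qquad\square$$

**Lemma 4.5.** *Let $S_r$ be a set of long edges of $G_r$, no two of them aligned, and let $S_r^+$ be its part in layers $2,\dots,m$. For every $r$-join $A$, the set $A\oplus S_r$ has at least $m-2+|S_r^+|$ long edges.*

**Proof.** Let $e$ be a long edge of $A$ in a layer $j\ge2$. By parity at its tail, $A$ contains a short edge from the head of an aligned edge $e'$ in layer $j-1$. That head has degree 2 in $G_r$, so $e'\in A$. Repeating this step, we obtain *ancestors* of $e$ in $A$ in layers 2 and 1. An edge of layer 2 counts as its own ancestor in that layer.

Let $w=|A\cap S_r^+|$. Two edges with a common ancestor are equal or aligned. So the edges of $A\cap S_r^+$ have $w$ distinct ancestors in layer 1 and $w$ distinct ancestors in layer 2. Those in layer 1 are aligned with edges of $S_r$, and hence lie outside $S_r$. Thus $A\oplus S_r$ has at least $w$ edges in layer 1.

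The join $A$ has at least $w$ edges in layer 2 and at least one in each later layer. In layers $2,\dots,m$, the set $A\oplus S_r$ therefore has at least $(w+m-2)+|S_r^+|-2w$ edges. Adding the two counts proves the lemma. □

We now combine these lemmata, assuming the No case. Let $X$ be the set of edges traversed an odd number of times by all light vehicles together. Applying Lemma 4.2 to each light vehicle and taking symmetric differences, we obtain a union of tracks $S$ that balances $X$. By (1), $|S|\le|X|\le3Tm^2$. Put $S_r=S\cap E_r$.

Call a test *good* if it has a join $A_r$ as in Lemma 4.3 and no two edges of $S_r$ are aligned. By Lemmata 4.3 and 4.4, at most $6T/m$ tests are not good.

Let $r$ be good. Every walk is closed or joins some $s_x$ to $t_x$, so $X$ has even degree at $u_r$ and $v_r$. Hence $Y_r=(X\oplus S)\cap E_r$ has even degree everywhere. From the moves of the light vehicles, set aside one move on each edge of $A_r$. This sets aside at least $m$ moves on long edges. The edges of $G_r$ that carry an odd number of the remaining light moves form the set
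$$(X\cap E_r)\oplus A_r=(Y_r\oplus A_r)\oplus S_r.$$
Since $Y_r\oplus A_r$ is an $r$-join, Lemma 4.5 gives at least $m-2+|S_r^+|$ further moves on long edges of $G_r$. Each long edge has length $m$, so the solution has length at least
$$m\sum_{r\text{ good}}\big(2m-2+|S_r^+|\big)\ \ge\ T(2m^2-14m)+m\sum_{r\text{ good}}|S_r^+|. \tag{3}$$

**Theorem 4.6.** *For every $\varepsilon>0$ there is a constant $K$ such that it is NP-hard to approximate the MOCTSP with $K$ clusters within $2-\varepsilon$, when the number of vehicles is part of the input.*

**Proof.** Use the tour instance. In the Yes case, $\mathrm{OPT}\le T(m^2+2m+2)$ by Lemma 4.1. In the No case, either $\mathrm{OPT}>3Tm^2$, or (3) applies to an optimal solution. Either way, $\mathrm{OPT}\ge T(2m^2-14m)$. The ratio of the two bounds exceeds $2-\varepsilon$ for large $m$, and $K$ depends only on $m$. □

## 5. The MOCTSPP

For tours, we simply dropped the last sum in (3). For paths, the carriers force $S$ to contain a track of almost every selector, and this sum raises the bound from 2 to 3.

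**Theorem 5.1.** *For every $\varepsilon>0$ there is a constant $K$ such that it is NP-hard to approximate the MOCTSPP with $K$ clusters within $3-\varepsilon$, when the number of vehicles is part of the input.*

**Proof.** Use the path instance. Assume the No case, consider a solution of length at most $3Tm^2$, and define $X$, $S$ and the good tests as above.

If the carrier of $x$ is light, then $X$ has odd degree at $s_x$, while $X\oplus S$ has even degree there. So $S$ contains a track of $x$. Form $S^*$ by choosing exactly one track of every selector, taking it from $S$ whenever possible. A track has at most $\Delta d\le P$ edges, so (2) gives
$$|S^*\setminus S|\le T/m. \tag{4}$$

We must show that $S^*$ is not concentrated on the tests that are not good. Let $\nu_j(r)$ be the number of edges of $S^*$ in layer $j$ of $G_r$. Define $\theta^*(y,b)$ from $S^*$ as in Lemma 4.4. Then $\sum_b\theta^*(y,b)=1$ for every $y$. Choose a test $r$ of a fixed chain $c$ uniformly at random, and put $y=y_j(c)$. Lemma 2.2(a) gives $\mathbb E\,\nu_j(r)=1$, and Lemma 2.2(b) gives
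$$\mathbb E\,\nu_j(r)^2\le1+\sum_{b\ne b'}\big(\theta^*(y,b)\theta^*(y,b')+\gamma\big)\le2+q^2\gamma\le3.$$
Summing over chains, $\sum_r\nu_j(r)=T$ and $\sum_r\nu_j(r)^2\le3T$. By the Cauchy–Schwarz inequality,
$$\sum_{r\text{ not good}}\nu_j(r)\le\sqrt{\frac{6T}m\cdot3T}\le\frac{5T}{\sqrt m}.$$
Adding over $j=2,\dots,m$ and using (4), we obtain
$$\sum_{r\text{ good}}|S_r^+|\ \ge\ (m-1)T-5T\sqrt m-\frac Tm\ \ge\ T(m-5\sqrt m-2).$$
By (3), the solution has length at least $T(3m^2-5m^{3/2}-16m)$. Solutions longer than $3Tm^2$ satisfy this bound as well. In the Yes case, $\mathrm{OPT}\le T(m^2+2m+2)$ by Lemma 4.1. The ratio exceeds $3-\varepsilon$ for large $m$. □

## 6. A heuristic that attains both bounds

The doubling algorithms for $k=1$ and for $K=1$ mentioned in the introduction have a common extension. The point requiring care is that a vehicle cannot return to an earlier cluster, so the trees that it doubles must be arranged in a sequence.

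Let $C_0$ be the set of origins. A *link* is a pair $(v,w)$ with $v\in C_i$, $w\in C_j$ and $0\le i<j$. A *skeleton* is a set of links and of edges within $C_1,\dots,C_K$ such that:

- the edges form a spanning forest of each of these clusters;
- each tree of these forests, isolated nodes included, is entered by exactly one link;
- each tree and each origin is left by at most one link.

Deleting the last edge of every route in an optimal solution leaves a skeleton. Hence a shortest skeleton has length at most OPT.

**The skeleton heuristic**

*Step 1.* Find a skeleton $F$ of minimum length.

*Step 2.* For each vehicle $i$, traverse the component of $F$ containing $o_i$ in depth-first order from $o_i$. At each node, explore last the branch, if there is one, that leads to later clusters.

*Step 3.* Append the edge $(o_i,o_i')$ to this closed walk. Shortcut the result to a route by keeping the first visit to each cluster node.

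Let $\mathrm{DIR}=\sum_i\mathrm{dist}(o_i,o_i')$. The triangle inequality gives $\mathrm{DIR}\le\mathrm{OPT}$.

**Theorem 6.1.** *The skeleton heuristic runs in polynomial time and returns a solution of length at most $2\,\mathrm{OPT}+\mathrm{DIR}$. It is therefore a 2-approximation algorithm for the MOCTSP and a 3-approximation algorithm for the MOCTSPP.*

**Proof.** Add a node $\rho$, and define two graphic matroids on the set of all links and within-cluster edges. In both, an edge represents itself. A link $(v,w)$ represents the edge $\rho w$ in the first matroid and the edge $v\rho$ in the second. A set of $n$ elements is independent in the first matroid exactly when it satisfies the first two conditions for a skeleton. It is then independent in the second exactly when it satisfies the third. So Step 1 asks for a minimum-weight common independent set of size $n$, which can be found in polynomial time [12].

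Links increase the cluster number. Each component of $F$ therefore consists of one origin followed by a sequence of trees in increasing cluster order. The traversal in Step 2 reaches all nodes of one tree before entering the next, so the routes are feasible. Each element of $F$ is traversed twice, and Step 3 adds at most DIR. □

**Remark 1.** Suppose a polynomial-time algorithm guarantees $\alpha\,\mathrm{OPT}+\beta\,\mathrm{DIR}$ on all instances, with $\alpha,\beta\ge0$. Unless P = NP, Theorems 4.6 and 5.1 give $\alpha\ge2$ and $\alpha+\beta\ge3$. Since $\mathrm{DIR}\le\mathrm{OPT}$, such a guarantee is at least $2\,\mathrm{OPT}+\mathrm{DIR}$ on every instance.

**Remark 2.** Both lower bounds also hold when all clusters are singletons, with $K$ now unbounded. Split each cluster of the construction into singletons in any order. This creates no new solutions. It preserves the solution of Lemma 4.1, in which each vehicle serves one node per cluster. Thus the offline $k$-server problem has approximation threshold 2 if every server must return to its own initial position, and 3 if every server has a prescribed final position.

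**Remark 3.** Anily et al. also treat tours without a depot. The threshold remains 2 if we ask for at most $k$ such tours, each following the cluster order and then closing up. The proof of (3) for the tour instance uses only that there are $k$ closed walks, and not where they start. For the upper bound, run the heuristic with links of length zero out of dummy origins, and omit these links from the traversals.

**Remark 4.** Our lower bounds need a growing fleet. For fixed $k$ and $\varepsilon>0$, an $\alpha$-approximation algorithm for the metric TSP gives an $(\alpha+\varepsilon)$-approximation algorithm for the case $K=1$ [16,17]. This extends to all $K$. Take as the state after each cluster the $k$-tuple of vehicle positions, of which there are polynomially many. Price each transition through $C_i$ by the algorithm for $K=1$, and price the final trips to the destinations exactly. A cheapest sequence of transitions, after shortcutting, has length at most $(\alpha+\varepsilon)\mathrm{OPT}$.

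The constant $K$ in our reduction is very large, and the reduction uses many different depots. It does not determine the threshold for small values such as $K=2$, or for a fleet based at a single depot.
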